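\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mechanism}{Mechanism}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bv}{\mathbf{v}}

\title{\bf A Simple Proof of the Tight Tradeoffs for\\ Utilitarian Distortion with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit social choice mechanisms that receive the agents' rankings and an untrusted prediction of their unit-sum values. For \emph{single-winner voting} with $m$ candidates, Filos-Ratsikas, Kalantzis and Voudouris proved that consistency $\lambda m$ and robustness $m^3/\lambda$ can be achieved together for every $\lambda\in[1,m]$, and that this is asymptotically optimal. We give a simpler proof. The two guarantees are instances of one inequality about weighted plurality. Optimality follows from one ratio and its mirror image, which show that consistency times robustness is always at least $m^4/64$. We also give a short proof of their tight bounds for \emph{one-sided matching} with $n$ agents and $k$ predicted values per agent, in which the consistency improves from $n/k+2$ to $n/k$.
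\end{abstract}

\section{Introduction}
Collective decisions are usually based on rankings, although the welfare they produce depends on how strongly the agents feel about the alternatives. The \emph{distortion} of a mechanism \citep{PR06,BCHLPS15} is the largest factor of welfare that it can lose by not knowing these intensities. For deterministic voting with $m$ candidates and unit-sum values, the optimal distortion is $\Theta(m^2)$ \citep{CP11,CNPS17}.

A little numerical information helps considerably. If each voter reveals her value for her favorite candidate, the distortion drops to $m$ \citep{ABFV21}. Such numbers may be wrong, however. The \emph{learning-augmented} framework \citep{LV21} therefore treats them as a prediction and asks for two guarantees: \emph{consistency}, which applies when the prediction is right, and \emph{robustness}, which applies always.

\citet{FKV25} determined the optimal tradeoff between the two. In their voting theorem, any factor gained in one guarantee is lost in the other, so that the product stays of order $m^4$. Yet consistency and robustness are handled by different arguments, both in the upper bound and in the lower bound. This suggests the question that we address:
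\begin{quote}
Can a single argument account for both consistency and robustness?
\end{quote}

\subsection{Our Contribution}
The main result of \citet[Theorems 3.5 and 3.6]{FKV25} states that, for every $\lambda\in[1,m]$, a deterministic voting mechanism using only the predicted top values has consistency at most $\lambda m$ and robustness at most $m^3/\lambda$, whereas consistency $o(\lambda m)$ forces robustness $\Omega(m^3/\lambda)$ even if all values are predicted. We prove both halves from first principles, with one calculation each.

The original upper bound shortlists candidates by one score and picks the winner by another. Its analysis uses a three-part lemma about the two scores, and a case distinction between candidates on and off the shortlist. We instead run plurality, weighting each vote by the voter's predicted top value or by $\lambda/m$, whichever is larger. A single chain of inequalities bounds the distortion of any weighted plurality rule, and two substitutions give exactly $\lambda m$ and $m^3/\lambda$ (Theorem~\ref{thm:upper}). The same chain also covers the original mechanism (Remark~\ref{rem:original}).

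The original lower bound estimates welfare under the predicted profile, and then under a different kind of profile that is tailored to the winner. We keep its rankings and its prediction, but replace the tailored profile by the \emph{mirror image} of the prediction. The second calculation disappears, and so does the parameter $\lambda$. The conclusion is the slightly stronger statement that, for every $m\ge3$ and every deterministic mechanism,
\[
\text{consistency}\cdot\text{robustness}\ \ge\ m^4/64
\]
(Theorem~\ref{thm:lower}).

We then turn to the companion result for one-sided matching \citep[Theorems 4.3, 4.4, 4.6 and 4.7]{FKV25}: when the top $k$ values of each of $n$ agents are predicted, consistency $\Theta(n/k)$ and robustness $\Theta(n^2)$ are simultaneously achievable and optimal. Here the simplification is more modest, and we keep the original mechanism and hard instance. Looking only at the $k$ best-off agents of an optimal matching removes the need to classify and partition the agents, and improves the consistency from $n/k+2$ to $n/k$. Full predictions then need no separate theorem.

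\subsection{Related Work and Discussion}
The closest work is that of \citet{FKV25}, which contains the only earlier proofs of these tradeoffs that we know of. That paper also has further impossibility results and error-dependent bounds, which we neither use nor reprove.

Several of our ingredients are known. Weighting votes by their true top values is the one-query case of Prefix Range Voting \citep[Theorem 1]{ABFV21}. Remark 2 of that paper notes that the analysis tolerates multiplicative noise, and our Lemma~\ref{lem:weighted} is a quantitative form of that observation. Moving a prediction into a safe range before using it is a familiar device, for example in facility location \citep{ABGOT24}. What we add is that a floor on the weights turns the noise bound into the entire optimal tradeoff. Hard instances built around a widely shared second choice are standard in the study of distortion; see \citet{CNPS17}. In matching, the trading cycle comes from Gale's algorithm \citep{SS74} and is used as in \citet[Lemma 4.1]{FKV25}. The $\Omega(n^2)$ bound and the idea of pairing the agents are due to \citet{ABFV22}.

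Predictions have also been studied under metric preferences, for voting by \citet{BFGT24} and for matching on the line by \citet{HR26}. For recent tight bounds when the cardinal information comes from reliable queries, see \citet{AFV26}.

\section{Preliminaries}
There is a set $N$ of $n$ agents and a set $A$ of alternatives. A \emph{valuation profile} $\bv$ gives each agent $i$ values $v_i(x)\ge0$ with $\sum_{x\in A}v_i(x)=1$. We say that an agent is \emph{uniform on her top $r$} if she has value $1/r$ for each of her $r$ highest-ranked alternatives.

In \emph{voting}, the agents are voters, $A$ consists of $m$ candidates, and an outcome is a candidate $x$, with \emph{social welfare} $\SW(x|\bv)=\sum_i v_i(x)$. In \emph{one-sided matching}, $A$ consists of $n$ items, and an outcome is a bijection $\mu:N\to A$, with $\SW(\mu|\bv)=\sum_i v_i(\mu(i))$.

\subsection{Mechanisms and Distortion}
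Each agent $i$ reports a strict ranking $\succ_i$ of $A$. A profile $\bv$ is \emph{compatible} with the rankings if $v_i(x)\ge v_i(y)$ whenever $x\succ_i y$; as in \citet{FKV25}, equal values may be ranked in either order. A mechanism selects an outcome without seeing $\bv$, and all our mechanisms are deterministic. The distortion of an outcome $z$ under $\bv$ is
\[
\dist(z|\bv)=\frac{\max_y\SW(y|\bv)}{\SW(z|\bv)}\in[1,\infty].
\]

\subsection{Mechanisms with Predictions}
Besides the rankings, the mechanism receives a \emph{prediction}: either a whole compatible profile $\hat\bv$, or only the top $k$ values of each agent in such a profile. The prediction is \emph{accurate} if the supplied values agree with $\bv$. The \emph{robustness} of the mechanism is the supremum of the distortion of its outcome over all rankings, compatible profiles $\bv$ and predictions. Its \emph{consistency} is the same supremum restricted to accurate predictions. In voting, $m$ is fixed and the suprema range over all numbers of voters.

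\section{Voting with Predictions}
Let $T_x$ be the set of \emph{supporters} of candidate $x$, that is, the voters who rank $x$ first. Let $t_i$ and $\hat t_i$ be the true and the predicted value of voter $i$ for her favorite. Each is the largest of $m$ nonnegative numbers that sum to $1$, so
\begin{equation}\label{eq:range}
t_i,\ \hat t_i\in[1/m,\,1].
\end{equation}

\subsection{Achieving the Tradeoff}
Given weights $(\omega_i)_{i\in N}$, a \emph{weighted plurality winner} is a candidate $x$ that maximizes $\sum_{i\in T_x}\omega_i$. Our mechanism uses the predicted top values as weights, but lets no vote count for too little.

\begin{mechanism}\label{mech:voting}
Given $\lambda\in[1,m]$, elect a weighted plurality winner for the weights $\omega_i=\max\{\hat t_i,\ \lambda/m\}$.
\end{mechanism}

The analysis only needs to compare the weights with the true top values.

\begin{lemma}\label{lem:weighted}
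Let $\alpha,\beta>0$. If $\alpha t_i\le\omega_i\le\beta t_i$ for all $i$, then every weighted plurality winner $w$ has $\dist(w|\bv)\le m\beta/\alpha$.
\end{lemma}

\begin{proof}
The winner collects at least a $1/m$ share of the total weight. Hence, for every candidate $x$,
\[
\alpha\,\SW(x|\bv)\le\alpha\sum_{i\in N}t_i\le\sum_{i\in N}\omega_i\le m\sum_{i\in T_w}\omega_i\le m\beta\sum_{i\in T_w}t_i\le m\beta\,\SW(w|\bv).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\lambda\in[1,m]$, the consistency of Mechanism~\ref{mech:voting} is at most $\lambda m$ and its robustness is at most $m^3/\lambda$.
\end{theorem}

\begin{proof}
By \eqref{eq:range}, an accurate prediction gives $t_i\le\omega_i\le\lambda t_i$, and any prediction gives $\frac{\lambda}{m}t_i\le\frac{\lambda}{m}\le\omega_i\le1\le mt_i$. Apply Lemma~\ref{lem:weighted} with $(\alpha,\beta)=(1,\lambda)$ and with $(\alpha,\beta)=(\lambda/m,\,m)$.
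\end{proof}

\subsection{Optimality of the Tradeoff}
Next, we show that no mechanism improves the product of these two guarantees by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $m\ge3$. If a voting mechanism has consistency $C$ and robustness $R$, then $CR\ge m^4/64$, even if its prediction is a whole valuation profile. In particular, consistency $O(\lambda m)$ implies robustness $\Omega(m^3/\lambda)$.
\end{theorem}

\begin{proof}
Let $k=\lfloor(m-1)/2\rfloor$, $r=m-k+1$ and $K=kr/2$. Then $8K$ is $m^2+2m-3$ for odd $m$ and $m^2+2m-8$ for even $m$, so $K\ge m^2/8$. Suppose for a contradiction that $CR<K^2$. Choosing a rational number $q/p$ strictly between $C/K$ and $K/R$, we get positive integers $p,q$ with
\[
C<Kq/p\qquad\text{and}\qquad R<Kp/q.
\]

Take two disjoint \emph{parties} $X$ and $Y$ of $k$ candidates each, and a candidate $o$ in neither. Each member of $X$ has $p$ supporters, each member of $Y$ has $q$ supporters, and there are no other voters. Every voter ranks $o$ second, and ranks the other $k-1$ members of her favorite's party last, that is, outside her top $r$.

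Let $\bv^X$ be the profile in which the supporters of $X$ are uniform on their top $r$, and the supporters of $Y$ are uniform on their top two. A member of $X$ receives value only from its own $p$ supporters, while $o$ receives $1/2$ from each of the $kq$ supporters of $Y$. Thus
\[
\dist(x|\bv^X)\ge\frac{kq/2}{p/r}=Kq/p>C\qquad\text{for all }x\in X.
\]
Exchanging the roles of the parties gives a profile $\bv^Y$, compatible with the same rankings, such that $\dist(y|\bv^Y)\ge Kp/q>R$ for all $y\in Y$.

Now run the mechanism with prediction $\bv^X$. Consistency excludes a winner in $X$, since the truth may be $\bv^X$. Robustness excludes a winner in $Y$, since the truth may be $\bv^Y$. It also excludes every other candidate, whose welfare is zero if all voters value only their favorites. No candidate remains, a contradiction.
\end{proof}

This completes the proof of the voting tradeoff. The rest of the section records two further uses of Lemma~\ref{lem:weighted}.

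\begin{remark}[The original mechanism]\label{rem:original}
Let $s(x)=\sum_{i\in T_x}\hat t_i$, and let $a$ maximize $s$. Mechanism~2 of \citet{FKV25} elects a candidate $w$ with the most supporters on the shortlist $\{x:\lambda s(x)\ge s(a)\}$. This $w$ is a weighted plurality winner for the weights $\lambda\hat t_i$ on $T_w$ and $\hat t_i$ elsewhere. It is also one for the weights $1$ on $T_w$ and $\lambda/m$ elsewhere: a candidate $x$ that beat it would satisfy
\[
\lambda s(x)\ge\tfrac{\lambda}{m}|T_x|>|T_w|\ge|T_a|\ge s(a),
\]
and so would be shortlisted with more supporters than $w$. The two substitutions in the proof of Theorem~\ref{thm:upper} apply to these two sets of weights, respectively. Hence that mechanism also has consistency at most $\lambda m$ and robustness at most $m^3/\lambda$.
\end{remark}

\subsubsection*{Prediction Error}
Let $\eta=\max_i(\hat t_i/t_i)/\min_i(\hat t_i/t_i)$, which equals $1$ for an accurate prediction. Since $\hat t_i\le\omega_i\le\lambda\hat t_i$ always holds in Mechanism~\ref{mech:voting}, Lemma~\ref{lem:weighted} and Theorem~\ref{thm:upper} bound the distortion of its winner by $\min\{\eta\lambda m,\ m^3/\lambda\}$. This error is measured voter by voter, and differs from the candidate-based error of \citet{FKV25}.

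\section{One-sided Matching with Predictions}
In this section the prediction consists of the top $k$ values of every agent, where $1\le k\le n$. We use the mechanism of \citet{FKV25}.

\begin{mechanism}\label{mech:matching}
Let $\hat\bv$ be the prediction with all missing values set to zero, and compute a matching of maximum welfare under $\hat\bv$. Let every agent point to the holder of her favorite item. Choose a directed cycle, possibly a loop, and give each agent on it her favorite. Output the resulting matching $\mu$.
\end{mechanism}

A cycle exists because every agent points to someone. Trading along it lowers no predicted value, so $\mu$ still maximizes the welfare under $\hat\bv$.

\begin{theorem}\label{thm:matching-upper}
The consistency of Mechanism~\ref{mech:matching} is at most $n/k$ and its robustness is at most $n^2$.
\end{theorem}

\begin{proof}
Some agent receives her favorite, so $\SW(\mu|\bv)\ge1/n$. No matching has welfare above $n$, which gives the robustness.

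Suppose that the prediction is accurate. In an optimal matching $\mu^*$, keep only the $k$ agents with the highest values for their items; together they have at least a $k/n$ share of its welfare. One at a time, let each of them move to her highest-ranked item not held by the other $k-1$. She loses nothing, because her current item is available. She also ends up within her top $k$, where $\hat\bv$ agrees with $\bv$. Extend the result arbitrarily to a matching $\nu$. Since $0\le\hat\bv\le\bv$ entrywise,
\[
\SW(\mu|\bv)\ge\SW(\mu|\hat\bv)\ge\SW(\nu|\hat\bv)\ge\frac kn\,\SW(\mu^*|\bv).\qedhere
\]
\end{proof}

Both guarantees are asymptotically optimal. To keep the paper self-contained, we give the arguments of \citet[Theorem 4.7]{FKV25} and \citet[Theorem 1]{ABFV22} in a common form.

\begin{theorem}\label{thm:matching-lower}
Let $n\ge2$ and $h=\lfloor n/2\rfloor$. Every matching mechanism with $k$ predicted top values per agent has consistency at least $h/(k+1)=\Omega(n/k)$ and robustness at least $n(h-1)/2=\Omega(n^2)$.
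\end{theorem}

\begin{proof}
For $1\le r\le n-h$, take distinct items $a_1,\dots,a_r,b_1,\dots,b_h$ and $h$ disjoint pairs of agents. All agents rank $a_1,\dots,a_r$ first, the two agents of pair $j$ rank $b_j$ next, and the rankings are otherwise arbitrary. Whatever matching $\mu$ is output, some agent of pair $j$ does not receive $b_j$. Fix one such agent and call her the \emph{loser} of that pair.

\emph{Consistency.} The bound is trivial if $k\ge h$. Otherwise take $r=k$ and predict the value $1/(k+1)$ for every agent and each of $a_1,\dots,a_k$. In truth, let the losers be uniform on their top $k+1$. Let all other agents have the predicted values and spread the remaining $1/(k+1)$ evenly over their last $n-k$ items. The prediction is then accurate. In $\mu$, the holders of $a_1,\dots,a_k$ get $k/(k+1)$ in total, and each of the other $n-k$ agents gets at most $\frac{1}{(k+1)(n-k)}$. So $\SW(\mu|\bv)\le1$, whereas giving every loser her item $b_j$ yields welfare at least $h/(k+1)$.

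\emph{Robustness.} Take $r=1$ and any prediction. In truth, let the holder of $a_1$ be uniform on all items, let every loser who does not hold $a_1$ be uniform on her top two, and let all remaining agents value only $a_1$. Then $\SW(\mu|\bv)=1/n$, whereas giving every loser her item $b_j$ yields welfare at least $(h-1)/2$.
\end{proof}

\section{Conclusion and Open Problems}
In voting, consistency and robustness can be treated by the same argument. For the upper bound, both measure how far the weights of a plurality rule are from the true top values. For the lower bound, they are the same ratio with two parties exchanged.

The best possible product of the two lies between $m^4/64$ and $m^4$, and it would be interesting to find the exact constant at each point of the tradeoff. Our lower bound also chooses the number of voters freely, which leaves the question of the optimal tradeoff as a function of both $n$ and $m$.

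\end{document}
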